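\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\DeclareMathOperator*{\esssup}{esssup}

\begin{document}

\title{A Short Proof of the First-Order BSPDE\\ for Swing Option Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bender and Dokuchaev proved that the value process of a swing option with bounded exercise rate and bounded total volume satisfies a first-order backward stochastic partial differential equation, without any Markov assumption. We give a short, self-contained proof. It consists of one estimate for a single step of dynamic programming, which is then integrated over time. It uses neither optimal controls nor path regularity of the marginal value. The payoff process only has to be nonnegative, progressively measurable, and dominated by an integrable random variable.
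\\[0.2cm] \emph{Keywords:} Backward SPDE, dynamic programming, swing options.
\\[0.2cm] \emph{AMS classification:} 60H15; 49L20; 91G20.
\end{abstract}

\section{Introduction}

A swing option entitles its owner to repeated purchases of a commodity at an agreed price. The contract limits both the speed of these purchases and their total amount. If the commodity comes in indivisible lots, the price of the option is the value of a multiple stopping problem, see e.g.\ \citet{JRT} and \citet{CT}. If it is delivered at a bounded rate, one arrives at a control problem in continuous time. This model appears in \citet{Ke}, and it was analyzed for diffusion prices by \citet{BLN} and \citet{BCV}.

We are concerned with the latter model. Let $X(t)$ be the discounted payoff per unit of volume at time $t$, let $L>0$ be the maximal rate, and normalize the total volume to one. If the volume $y$ has been used up by time $t$, the option is worth
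$$
\bar J(t,y)=\esssup_u E\left[\left.\int_t^T u(s)X(s)\,ds\right|\mathcal F_t\right],
$$
where $u$ runs through the adapted $[0,L]$-valued rates with $\int_t^T u(s)\,ds\le 1-y$. Since the work of \citet{Pe}, backward stochastic partial differential equations (BSPDEs) have served as the non-Markovian counterpart of the Hamilton--Jacobi--Bellman equation. For the problem at hand, the main theorem of \citet[Theorem 4.1]{BD} states that a good version $J$ of $\bar J$ solves, for $y<1$,
\begin{equation}\label{BSPDE}
J(t,y)=E\left[\left.L\int_t^T\big(X(s)+D_y^\pm J(s,y)\big)_+\,ds\right|\mathcal F_t\right],\qquad J(t,1)=0,
\end{equation}
with either one-sided derivative $D_y^\pm$. They assume that $X$ is nonnegative, adapted and right-continuous, and that $\sup_t X(t)\in L^p$ for some $p>1$. We give a short proof of this theorem, including the construction of $J$. It applies to every nonnegative, progressively measurable $X$ that is dominated by an integrable random variable.

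The original proof obtains optimal controls by weak compactness and rearranges them so that they are ordered for different initial data. It follows that $D_y^-J(\cdot,y)$ is a submartingale, which is then shown to have a right-continuous modification. The two inequalities in (\ref{BSPDE}) are established separately along partitions. One of them requires controls built from a mollified switching function and a double limit, and at first it is obtained only for almost every $y$. A different argument was given by \citet{Do} for a multidimensional extension, in the filtration generated by a payoff that is right-continuous with left limits (RCLL). It goes through an analysis of the optimal controls for piecewise constant payoffs.

None of these steps is needed below. By concavity in $y$, exercising a volume $a\in[0,Lh]$ during $[s,s+h]$ changes the holder's position by $a(X(s)+D_y^+J(s,y))$, up to an error whose bound does not depend on the control. Maximizing over $a$ gives
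$$
\frac{J(s,y)-E[J(s+h,y)|\mathcal F_s]}{h}\approx L\big(X(s)+D_y^+J(s,y)\big)_+ .
$$
We do not try to show that the error is small at any given time $s$. It is small after integration over $s$, because translations are continuous in $L^1$. The same integration makes the left-hand side telescope, and (\ref{BSPDE}) follows for every $y<1$.

The quotients on the left are the approximate Laplacians of \citet[Chapter VII]{Me}. For their use in dynamic programming see \citet{Ri} and \citet{DV}. From \citet{BD} we take the outline of the construction of $J$, the use of the tangent inequality and of the rates $0$ and $L$, and the final one-sided limit in $y$. What is new here is that a two-sided estimate, integrated over time, replaces their analysis of optimal controls and marginal values. We treat only the existence theorem. For optimality conditions and duality we refer to \citet{BD}, and for uniqueness and smoothness to its journal version and to \citet{BD2}.

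Section 2 contains the setting, the dynamic programming principle and the construction of $J$. The one-step estimate is proved in Section 3, and the BSPDE is deduced from it in Section 4.

\section{Elementary properties of the control problem}

Fix $T,L>0$ and a filtered probability space $(\Omega,\mathcal F,\mathbb F,P)$ with the usual conditions. Our standing assumption is that $X$ is progressively measurable and that
\begin{equation}\label{ass}
0\le X(t)\le\xi\quad\text{for all }t\in[0,T],\qquad\text{where }E[\xi]<\infty .
\end{equation}
The setting of \citet{BD} is covered by the choice $\xi=\sup_tX(t)$. We abbreviate $E_\tau=E[\,\cdot\,|\mathcal F_\tau]$ and let $Z(t)$ be a nonnegative RCLL version of the martingale $E_t[\xi]$. Relations between random variables are meant almost surely, unless we say otherwise.

A \emph{control} is a progressively measurable $[0,L]$-valued process.\footnote{Admitting all measurable adapted processes leads to the same value. Such a process has a progressively measurable modification \citep[Proposition 1.1.12]{KS91}, and by Fubini's theorem the two have the same time integrals.} A \emph{pair} $(\tau,Y)$ consists of a $[0,T]$-valued stopping time $\tau$ and an $\mathcal F_\tau$-measurable random variable $Y$ with values in $(-\infty,1]$. Let $U(\tau,Y)$ be the set of controls with $\int_\tau^Tu\,dr\le1-Y$, and put
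$$
\bar J(\tau,Y):=\esssup_{u\in U(\tau,Y)}E_\tau\Big[\int_\tau^TuX\,dr\Big].
$$
Then $0\le\bar J(\tau,Y)\le LT\,E_\tau[\xi]$ and $\bar J(t,1)=\bar J(T,y)=0$.

We will refer to three textbook facts.
\begin{itemize}
\item[(F1)] A nonempty family of nonnegative random variables that is closed under pairwise maxima contains a sequence which increases to its essential supremum \citep[Theorem A.3]{KS98}.
\item[(F2)] A supermartingale with right-continuous mean has an adapted RCLL modification \citep[Theorem 1.3.13]{KS91}.
\item[(F3)] If $f\in L^1[0,T]$, then $\int_0^{T-r}|f(s+r)-f(s)|\,ds\to0$ as $r\downarrow0$.
\end{itemize}

The statements of this section are essentially those of \citet[Section 2]{BD}. We prove them without optimal controls, starting with the dependence on the volume.

\begin{lem}\label{lem:basic}
(i) For any two pairs, $\bar J(\tau,Y)\ge\bar J(\tau',Y')$ on $\{\tau=\tau',\,Y\le Y'\}$.\\
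(ii) For $t\in[0,T]$ and $y<y'\le1$,
\begin{equation}\label{eq:shape}
\begin{gathered}
0\le\bar J(t,y)-\bar J(t,y')\le Z(t)(y'-y),\\
\bar J(t,y)+\bar J(t,y')\le2\bar J\big(t,\tfrac{y+y'}2\big).
\end{gathered}
\end{equation}
\end{lem}

\begin{proof}
(i) Call the event $B$. It belongs to $\mathcal F_\tau\cap\mathcal F_{\tau'}$, and $E_\tau$ and $E_{\tau'}$ agree on it. If $u\in U(\tau',Y')$, then $u\mathbf 1_B\mathbf 1_{[\tau,T]}$ lies in $U(\tau,Y)$ and has the same conditional reward on $B$.

(ii) The first inequality is a case of (i). Multiplication by $\theta=(1-y')/(1-y)$ maps $U(t,y)$ into $U(t,y')$, so $\bar J(t,y')\ge\theta\bar J(t,y)$. Together with $\bar J(t,y)\le(1-y)Z(t)$ this gives the second inequality. The third holds because the average of a control in $U(t,y)$ and a control in $U(t,y')$ lies in $U(t,\frac{y+y'}2)$.
\end{proof}

The dependence on time is governed by the dynamic programming principle.

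\begin{prop}\label{prop:dp}
For stopping times $\sigma\le\tau\le T$ and $y\le1$,
\begin{equation}\label{eq:dp}
\bar J(\sigma,y)=\esssup_{u\in U(\sigma,y)}E_\sigma\Big[\int_\sigma^\tau uX\,dr+\bar J\Big(\tau,y+\int_\sigma^\tau u\,dr\Big)\Big].
\end{equation}
In particular,
\begin{equation}\label{eq:time}
0\le\bar J(\sigma,y)-E_\sigma[\bar J(\tau,y)]\le L\,E_\sigma[(\tau-\sigma)\xi].
\end{equation}
\end{prop}

\begin{proof}
Let $u\in U(\sigma,y)$ and $Y=y+\int_\sigma^\tau u\,dr$. Then $u\in U(\tau,Y)$, which gives `$\le$' in (\ref{eq:dp}). For the converse, the rewards $E_\tau[\int_\tau^TvX\,dr]$, $v\in U(\tau,Y)$, are closed under pairwise maxima, since at time $\tau$ one may choose between two controls according to an event in $\mathcal F_\tau$. By (F1) they increase to $\bar J(\tau,Y)$ along some sequence $(v_n)$. The controls $u\mathbf 1_{[\sigma,\tau)}+v_n\mathbf 1_{[\tau,T]}$ lie in $U(\sigma,y)$, so monotone convergence gives `$\ge$'.

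The lower bound in (\ref{eq:time}) comes from $u=0$. The upper bound comes from $uX\le L\xi$ and $\bar J(\tau,Y)\le\bar J(\tau,y)$.
\end{proof}

We can now define the good version. The properties below determine it up to indistinguishability, so it is the field $J$ of \citet[Proposition 2.5]{BD} whenever their assumptions hold.

\begin{prop}\label{prop:version}
There is an adapted random field $J$ on $[0,T]\times(-\infty,1]$ such that:\\
a) $J(\tau,Y)=\bar J(\tau,Y)$ for every pair $(\tau,Y)$.\\
b) For every $\omega$, the function $J(t,y)$ is RCLL in $t$, and it is concave, nonincreasing and $Z(t)$-Lipschitz in $y$.
\end{prop}

\begin{proof}
Let $Q=\mathbb Q\cap(-\infty,1]$. By (\ref{eq:time}), $\bar J(\cdot,q)$ is a supermartingale with continuous mean. For $q\in Q$ let $J(\cdot,q)$ be its RCLL modification from (F2). Outside one null set, $J$ satisfies (\ref{eq:shape}) for all $y<y'$ in $Q$ and all $t$ that are rational or equal to $T$, hence for all $t$ by right-continuity. On the null set we put $J=0$. For each $\omega$, the map $q\mapsto J(\cdot,q)$ takes values in the Banach space of RCLL functions with the supremum norm, and it is Lipschitz with constant $\sup_tZ(t)<\infty$. So it extends continuously to $(-\infty,1]$. The extension is adapted and still satisfies (\ref{eq:shape}). Since a continuous midpoint concave function is concave, b) follows.

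For a), first let $q\in Q$ and $\tau_n=(2^{-n}\lceil2^n\tau\rceil)\wedge T$. Lemma \ref{lem:basic}(i), applied in both directions on each of the finitely many events $\{\tau_n=t\}$, gives $\bar J(\tau_n,q)=J(\tau_n,q)$. These variables converge to $J(\tau,q)$ pathwise. They also converge in $L^1$, being dominated by the uniformly integrable sequence $LT\,E_{\tau_n}[\xi]$. Hence, by (\ref{eq:time}),
$$
\bar J(\tau,q)=\lim_{n\to\infty}E_\tau[\bar J(\tau_n,q)]=J(\tau,q)\qquad\text{in }L^1 .
$$
By Lemma \ref{lem:basic}(i) again, $\bar J(\tau,Y)\le J(\tau,q)$ on $\{q\le Y\}$ and $\bar J(\tau,Y)\ge J(\tau,q)$ on $\{q\ge Y\}$, simultaneously for all $q\in Q$. The continuity of $J(\tau,\cdot)$ yields a).
\end{proof}

\section{A one-step estimate for the value process}

In this section $y<1$ is fixed and $0<h\le\min\{T,(1-y)/L\}$. We write
$$
D(s):=D_y^+J(s,y),\qquad D_h(s):=\frac{J(s,y+Lh)-J(s,y)}{Lh}.
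$$
By Proposition \ref{prop:version} b), we have for all $(s,\omega)$
\begin{equation}\label{eq:D}
-Z(s)\le D_h(s)\le D(s)\le0,\qquad\lim_{h\downarrow0}D_h(s)=D(s).
\end{equation}
In particular, $D$ is progressively measurable and integrable on $[0,T]\times\Omega$. For $s\in[0,T-h]$ define
$$
R_h(s):=\frac1h\int_0^h|X(s+r)-X(s)|\,dr+|D(s+h)-D(s)|+(D-D_h)(s+h).
$$
The next proposition is the core of the proof.

\begin{prop}\label{prop:step}
(i) For every $s\in[0,T-h]$,
$$
\left|\frac{J(s,y)-E_s[J(s+h,y)]}{h}-L\big(X(s)+D(s)\big)_+\right|\le L\,E_s[R_h(s)].
$$
(ii) $E\int_0^{T-h}R_h(s)\,ds\to0$ as $h\downarrow0$.
\end{prop}

\begin{proof}
(i) For $u\in U(s,y)$ let $a_u=\int_s^{s+h}u\,dr\in[0,Lh]$ and
$$
G_u=\int_s^{s+h}uX\,dr+J(s+h,y+a_u)-J(s+h,y).
$$
By (\ref{eq:dp}) and Proposition \ref{prop:version} a),
\begin{equation}\label{eq:exact}
\esssup_{u\in U(s,y)}E_s[G_u]=J(s,y)-E_s[J(s+h,y)].
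\end{equation}
We compare $G_u$ with the linear gain $H_u=a_u(X(s)+D(s))$. The factor $X(s)+D(s)$ is $\mathcal F_s$-measurable, and the extreme values $a_u=0$ and $a_u=Lh$ are attained by the controls $0$ and $L\mathbf 1_{[s,s+h]}$ in $U(s,y)$. Therefore
\begin{equation}\label{eq:linear}
\esssup_{u\in U(s,y)}E_s[H_u]=Lh\big(X(s)+D(s)\big)_+ .
\end{equation}
On $[y,y+Lh]$ the concave function $J(s+h,\cdot)$ lies between its chord and its right tangent at $y$, that is,
$$
a_uD_h(s+h)\le J(s+h,y+a_u)-J(s+h,y)\le a_uD(s+h).
$$
So the three terms in
\begin{align*}
G_u-H_u&=\int_s^{s+h}u(r)\big(X(r)-X(s)\big)\,dr+a_u\big(D(s+h)-D(s)\big)\\
&\quad+\big(J(s+h,y+a_u)-J(s+h,y)-a_uD(s+h)\big)
\end{align*}
are bounded in modulus by $Lh$ times the respective terms of $R_h(s)$. Thus $|G_u-H_u|\le LhR_h(s)$ for every $u$. Consequently the essential suprema (\ref{eq:exact}) and (\ref{eq:linear}) differ by at most $Lh\,E_s[R_h(s)]$.

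(ii) For $f\in\{X,D\}$ let $\varepsilon_f(r)=E\int_0^{T-r}|f(s+r)-f(s)|\,ds$. As $r\downarrow0$, the inner integral tends to zero pathwise by (F3), and it is at most $2\int_0^T|f|\,ds$. So $\varepsilon_f(r)\to0$ by dominated convergence. By Fubini's theorem,
$$
E\int_0^{T-h}R_h(s)\,ds\le\sup_{0<r\le h}\varepsilon_X(r)+\varepsilon_D(h)+E\int_0^T(D-D_h)(s)\,ds .
$$
The last term tends to zero as well, by (\ref{eq:D}) and dominated convergence.
\end{proof}

\section{Existence for the BSPDE}

It remains to integrate the one-step estimate over time. The result contains Theorem 4.1 of \citet{BD}.

\begin{thm}
Let $X$ be progressively measurable and satisfy (\ref{ass}), and let $J$ be the field from Proposition \ref{prop:version}. Then, for every $t\in[0,T]$ and $y<1$, almost surely $J(t,1)=J(T,y)=0$ and
\begin{align}
J(t,y)&=E\left[\left.L\int_t^T\big(X(s)+D_y^+J(s,y)\big)_+\,ds\right|\mathcal F_t\right],\label{eq:plus}\\
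J(t,y)&=E\left[\left.L\int_t^T\big(X(s)+D_y^-J(s,y)\big)_+\,ds\right|\mathcal F_t\right].\label{eq:minus}
\end{align}
Equation (\ref{eq:minus}) also holds for $y=1$.
\end{thm}

\begin{proof}
The boundary and terminal conditions are inherited from $\bar J$, so we may assume $t<T$.

\emph{Step 1: The right derivative.} Fix $y<1$ and $B\in\mathcal F_t$, and put
$$
m(s)=E[\mathbf 1_BJ(s,y)],\qquad s\in[t,T].
$$
By (\ref{eq:time}) the function $m$ is continuous, and $m(T)=0$. For small $h$, multiply the estimate of Proposition \ref{prop:step}(i) by $\mathbf 1_B$, take expectations, and then integrate over $s\in[t,T-h]$. Part (ii) of that proposition gives
$$
\lim_{h\downarrow0}\int_t^{T-h}\frac{m(s)-m(s+h)}h\,ds=E\Big[\mathbf 1_B\,L\int_t^T\big(X(s)+D_y^+J(s,y)\big)_+\,ds\Big].
$$
The integral on the left equals
$$
\frac1h\int_t^{t+h}m(s)\,ds-\frac1h\int_{T-h}^Tm(s)\,ds,
$$
which tends to $m(t)-m(T)=E[\mathbf 1_BJ(t,y)]$. Since this holds for all $B\in\mathcal F_t$, we obtain (\ref{eq:plus}).

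\emph{Step 2: The left derivative.} Fix $y\le1$ and let $y_k=y-1/k$. For $x<y_k$, concavity gives
$$
D_y^-J(s,y)\le D_y^+J(s,y_k)\le\frac{J(s,y_k)-J(s,x)}{y_k-x}.
$$
Letting $k\to\infty$ and then $x\uparrow y$ shows that $D_y^+J(s,y_k)\to D_y^-J(s,y)$ for all $(s,\omega)$. Now write (\ref{eq:plus}) at $y_k$. Its left-hand side tends to $J(t,y)$, and its integrand lies between $0$ and $\xi$. Dominated convergence yields (\ref{eq:minus}).
\end{proof}

\end{document}
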